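# Untrained XY Positional Encodings Are BQP-Complete on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum positional encodings attach to the nodes of a graph the expectation values of a quantum system whose interactions follow its edges. They are meant to be used without training, from a uniform initial state, and with few measurements. We prove that the XY encodings of Thabet et al. are universal for quantum computation under these conditions, on simple unweighted graphs of unbounded degree. Every quantum circuit can be compiled into one graph on which a one-layer node feature reveals the circuit's output, for all parameter values outside a set of arbitrarily small measure. The $k$-particle quantum walk from the uniform superposition is also BQP-complete at constant precision, whenever $n^\gamma\le k\le(1/2-\gamma)n$ for a fixed $\gamma>0$. Unconditionally, $k$ walkers can separate by a constant margin nodes that $\Omega(k)$-dimensional Weisfeiler–Leman refinement cannot separate, and this order is optimal.

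## 1 Introduction

Positional encodings give graph neural networks structural information that message passing misses. Thabet et al. [1] proposed obtaining them from a quantum computer: place a qubit on each node, evolve under an Ising or XY Hamiltonian, and measure local observables. To avoid the cost of training, they draw the evolution parameters at random.

Their case for a quantum advantage is that the number of shots depends only on the precision, whereas the $k$-dimensional Weisfeiler–Leman test ($k$-WL) processes $n^k$ tuples. For this argument to work, the features must contain classically inaccessible information *at constant precision and at untuned parameters*. That is not evident. All qubits start alike, all couplings are equal, and nobody chooses the evolution time. One-layer Ising features indeed have closed formulas [1].

We show that for the XY Hamiltonian the graph alone can do the work of an experimenter. It can reset its qubits, load them, run a circuit and hold the answer until it is measured.

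Section 2 reviews earlier work. Section 3 defines the encodings and a model of computation. Section 4 states the results, which are proved in Appendix A.

## 2 Related works and contributions

### 2.1 Quantum features and the WL hierarchy

Walks of $k$ particles are bounded by $O(k)$ levels of WL [1, 2]. Kasture et al. [3] showed that the exact output probabilities of the uniform walk separate certain Cai–Fürer–Immerman (CFI) graphs [4]. Their numerical gaps decrease with $k$. Raj et al. [5] designed trained quantum networks that climb a set-based WL hierarchy. Neither work shows that untrained features are classically hard to approximate.

### 2.2 Universality of quantum walks

The closest result is due to Childs, Gosset and Webb [6]: multi-particle walks on unweighted graphs are universal. Their graphs have bounded degree, but each particle is prepared in its own wave packet and the evolution is timed. The same authors proved QMA-completeness for the XY ground energy at fixed magnetization [7].

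We use Feynman's clock [8], computation by constrained hopping in the spirit of Lloyd and Terhal [9], and perturbative simulation as in [10, 11]. Our reset mechanism combines the dephasing of a collective spin [12] with adiabatic passage, a standard technique of magnetic resonance.

### 2.3 Contributions

We remove the need for local state preparation and for timing. A single graph works for almost all parameters of the one-layer encoding, even though a constant fraction of its qubits is then initially excited. With few walkers, each one carries $\Omega(\log n)$ logical qubits. We also obtain constant-margin separations from WL, and show that one feature, after a pairwise transformation of the input, decides any graph property in BQP.

## 3 Methods

### 3.1 Positional encodings with the XY Hamiltonian

All graphs are simple and unweighted. Put $a_u=|0\rangle\langle1|_u$ and $\hat n_u=a_u^\dagger a_u$. A qubit in state $|1\rangle$ holds a *walker*. The Hamiltonian is

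$$H^{XY}=\sum_{uv\in E}(X_uX_v+Y_uY_v)=2T_G,\qquad T_G=\sum_{uv\in E}(a_u^\dagger a_v+a_v^\dagger a_u).$$

We study two node features from [1].

**Uniform quantum walk.** Let $|D_k\rangle$ be the uniform superposition of all $k$-subsets of nodes. Then $\mathrm{QW}_k(G,v,t)$ is the expectation of $\hat n_v$ in $e^{-itH^{XY}}|D_k\rangle$.

**One-layer encoding.** $\mathrm{XY}(G,v;\theta_0,t,\theta_1)$ is the expectation of $Z_v$ in

$$e^{-i\theta_1\sum_uY_u}\,e^{-itH^{XY}}\,e^{-i\theta_0\sum_uY_u}\,|0\cdots0\rangle .$$

For bounded $t$, a quantum computer estimates both features to constant precision in polynomial time, with a constant number of shots [13, 14]. Completeness always refers to promise problems. By $d$-WL we mean the test equivalent to the bijective game with $d+1$ pebbles [4, 15].

### 3.2 Programs

**Definition 3.1.** A *program* $\Pi$ has $q\ge2$ registers and $L>q$ steps.

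- Step $\ell$ has a register $r(\ell)$ and a finite set $\Sigma_\ell$ of *letters*. These sets are disjoint. For $\ell\le q$, we have $r(\ell)=\ell$ and $\Sigma_\ell=\{x_\ell\}$.
- A letter of $\Sigma_\ell$ is *alive* from time $\ell$ until just before the next step on the same register, or forever if there is none.
- Some pairs of letters are *forbidden*. A *configuration* at time $\ell\ge q$ consists of one live letter per register, with no forbidden pair. The program starts in $\{x_1,\dots,x_q\}$, which must be a configuration.
- For $\ell>q$, a linear map $U_\ell$ acts on the configurations at time $\ell-1$. It replaces the letter $x$ of register $r(\ell)$ by $x'\in\Sigma_\ell$ with amplitude $A(x',x)\in[-1,1]$, and discards results that are not configurations. Each $U_\ell$ must be an isometry, with efficiently approximable amplitudes.

One letter of $\Sigma_L$ is *accepting*, and $\mathrm{acc}(\Pi)$ is the probability of finding it in the final state. The *size* $N$ is the number of letters.

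**Circuits as programs.** A register can *append* a bit determined by its own letter and that of another register. Give both values of the bit amplitude 1 and forbid the inconsistent pairs. As long as inconsistent pairs remain forbidden, forgetting the bit is also an isometry.

Now divide the $w$ qubits of a circuit with $d\ge w$ Hadamard and Toffoli gates into registers of $b$ qubits. A Hadamard gate is one step. For a Toffoli gate, the target register appends the control bits, flips the target if required, and forgets them. A last register appends the output bit. This gives $\lceil w/b\rceil+1$ registers and size $O(d2^b)$. These gates suffice for BQP [16].

## 4 Theory

### 4.1 Uniform walks with few walkers

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $\Pi$ have $q$ registers and size $N$. Let $B\ge2$, $0<\varepsilon<1$, $k\ge q+3$ and $n\ge k(NB/\varepsilon)^c$. One can construct in time $\mathrm{poly}(n)$ an $n$-node graph $G$ with a node $v$ such that, for every $t\in[1/B,B]$,*

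$$\Big|\mathrm{QW}_k(G,v,t)-\frac{k-1}{2k-1}\,\mathrm{acc}(\Pi)\Big|\le\varepsilon .$$

Taking $b=\lceil\log_2d\rceil$ above, a circuit with $w$ qubits and $d$ gates needs $n=\mathrm{poly}(d)$ nodes and only $O(1+w/\log n)$ walkers. This matches the capacity of the $k$-walker space, whose dimension is at most $n^k$.

### 4.2 One layer with random parameters

At a random angle $\theta_0$ the walkers have constant density, so Theorem 4.1 does not apply. The next theorem covers this regime. Its graph does not depend on the parameters.

**Theorem 4.2.** *Given $\Pi$ of size $N$ and $0<\delta,\varepsilon<1/2$, one can construct in time $\mathrm{poly}(N,1/\delta,1/\varepsilon)$ a graph $G$ with a node $v$ such that*

$$\big|\mathrm{XY}(G,v;\theta_0,t,\theta_1)-\operatorname{sgn}(\cos2\theta_0)\cos(2\theta_1)\,(1-2\,\mathrm{acc}(\Pi))\big|\le\varepsilon$$

*for every $\theta_1$, whenever*

$$\delta\le|\cos2\theta_0|\le1-\delta,\qquad \delta\le t\le\pi-\delta. \tag{1}$$

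Condition (1) excludes a fraction $O(\sqrt\delta)$ of $[0,\pi]^3$.

**Corollary 4.3.** *In (a) and (c), fix an efficiently computable $t\in(0,\pi)$.*

*(a) Fix efficiently computable angles with $\theta_0\notin\frac\pi4\mathbb Z$ and $\cos2\theta_1\ne0$. Estimating $\mathrm{XY}$ to within $|\cos2\theta_1|/2$ is BQP-complete.*

*(b) Suppose a classical polynomial-time algorithm, on every $(G,v)$, estimates $\mathrm{XY}$ to within $0.1$ with probability at least $3/4$ over its coins and uniform $(\theta_0,t,\theta_1)\in[0,\pi]^3$. Then $\mathrm{BPP}=\mathrm{BQP}$.*

*(c) Fix $\gamma>0$ and an efficiently computable $k(n)$ with $n^\gamma\le k(n)\le(1/2-\gamma)n$ for large $n$. Deciding whether $\mathrm{QW}_{k(n)}\ge0.4$ or $\mathrm{QW}_{k(n)}\le0.1$ on $n$-node graphs is BQP-complete.*

### 4.3 Relationship with the WL test

The following separation needs no complexity assumption.

**Theorem 4.4.** *There is $c>0$ such that, for every sufficiently large $k$, there are graphs with marked nodes $(G,v)$ and $(G',v')$, of size $\mathrm{poly}(k)$, which $\lfloor ck\rfloor$-WL does not distinguish, although*

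$$\mathrm{QW}_k(G,v,t)\le0.01,\qquad \mathrm{QW}_k(G',v',t)\ge0.4\qquad\text{for all }t\in[0.1,\pi].$$

*For each fixed $\delta$, there are also arbitrarily large marked $n$-node graphs which $\lfloor n^c\rfloor$-WL does not distinguish, and whose one-layer features differ by at least $2|\cos2\theta_1|-0.02$ throughout (1).*

The order $k$ is optimal. The amplitude of a $k$-tuple is a generating function for walks that move one particle at a time, so $k$-WL determines $\mathrm{QW}_k$; compare [1, Proposition 4.3].

The encodings can also process an unordered input graph $X$. A *pairwise lift* is a map $X\mapsto G(X)$ whose nodes have the form $(i)$, $(i,x)$ or $(i,x,y)$, with $i$ an index and $x,y\in V(X)$. The presence of a node or an edge depends only on the indices and on the equalities and adjacencies among the nodes of $X$ involved. The table of these rules is computed in polynomial time from $|V(X)|$ alone.

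**Theorem 4.5.** *For every isomorphism-invariant property $\mathcal P$ in BQP and fixed $0<\delta,\varepsilon<1/2$, there is a pairwise lift with a fixed node $v$ whose one-layer feature is, throughout (1), within $\varepsilon$ of*

$$\operatorname{sgn}(\cos2\theta_0)\cos(2\theta_1)\,(-1)^{\mathcal P(X)}.$$

### 4.4 Discussion

The hardness is average-case over parameters and worst-case over graphs. The graphs are engineered, the polynomial overheads are large, and the evolution is noiseless. Unbounded degree is needed: at bounded degree, time and precision, Lieb–Robinson bounds [17] make both features classically computable.

We make no claim about half filling, several random layers, or practical datasets. Theorem 4.4 also does not say that quantum walks dominate WL on every pair of graphs.

## 5 Conclusion

Unless BPP equals BQP, untrained XY encodings have no general efficient classical replacement, even at constant precision. They also exceed high levels of the WL hierarchy with a constant number of shots. Whether half filling is hard, and whether bounded-degree graphs suffice at polynomial times, are natural next questions.

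## A Theory

We use the time $\tau=2t$, so the evolution is $e^{-i\tau T_G}$. We repeatedly apply Duhamel's bound: a path $\Phi$ stays within $\int\|i\Phi'-H\Phi\|\,d\tau$ of the Schrödinger solution with the same initial value.

### A.1 Eliminating fast degrees of freedom

**Lemma A.1.** *Let $H$ be Hermitian, and let $P,Q$ be orthogonal projections with $PQ=0$ and $(1-P-Q)HP=0$. Put $C=QHP$, and suppose $D=QHQ$ is invertible on the range of $Q$. Define*

$$H_{\rm eff}=PHP-C^\dagger D^{-1}C,\qquad\eta=\|D^{-1}C\|,\qquad\zeta=\|(1-P-Q)HD^{-1}C\|.$$

*Every unit vector $\psi$ in the range of $P$ satisfies, for $\tau\ge0$,*

$$\|e^{-i\tau H}\psi-e^{-i\tau H_{\rm eff}}\psi\|\le2\eta+\tau(\eta\|H_{\rm eff}\|+\zeta).$$

*Proof.* The map $W=P-D^{-1}C$ satisfies $\|W-P\|=\eta$ and

$$HW-WH_{\rm eff}=D^{-1}CH_{\rm eff}-(1-P-Q)HD^{-1}C.$$

Apply Duhamel's bound to $We^{-i\tau H_{\rm eff}}\psi$. ∎

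We call the following special case the *Zeno bound*. Let $P$ project onto an eigenspace of $H_0$ whose eigenvalue $E$ is at distance $\Gamma\ge2\|H_1\|$ from the rest of the spectrum. On that eigenspace, $H_0+H_1$ generates the same evolution as $E+PH_1P$, up to error $O((\|H_1\|+\tau\|H_1\|^2)/\Gamma)$.

### A.2 A graph that runs a program

We first assume an empty graph and an ideal source of walkers. A *ladder* is a space with orthonormal basis $|0\rangle,\dots,|e_{\max}\rangle$ and operators

$$a_*|e\rangle=\gamma_e|e+1\rangle,\qquad h|e\rangle=h_e|e\rangle,$$

where $0\le\gamma_e\le1$, $\gamma_{e_{\max}}=0$ and $h_e$ is real. It replaces the qubit at a node $*$. We work in the invariant sector where $e$ equals the number of walkers on the other nodes.

**Proposition A.2.** *Let $\Pi$ have $q-1$ registers and size $N$. Let $B\ge2$, $0<\varepsilon<1$ and $\hat\gamma_0,\dots,\hat\gamma_{q-1}\in[1/4,1]$. In time $\mathrm{poly}(N,B,1/\varepsilon)$ one can construct a graph $G_0$ with nodes $*,v$, and a polynomially bounded integer $\omega$, with the following property.*

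*There are unit vectors $\chi(\tau)$ on $G_0-*$ with exactly $q$ walkers and $\langle\hat n_v\rangle=\mathrm{acc}(\Pi)$. Take any ladder with $|h_e|\le Be$ for all $e$ and $|\gamma_e-\hat\gamma_e|\le1/(8\omega)$ for $e<q$. At every $\tau\in[1/B,B]$, the evolution of the empty state under $T_{G_0}+h$ is within $\varepsilon$ of $|q\rangle\otimes\chi(\tau)$, up to a phase.*

*Proof.* We choose integers $\omega,\Lambda,\lambda,s$ in that order. In each step, "poly" is a polynomial in $N,B,1/\varepsilon$ and the integers already chosen. Each error is at most poly times a negative power of the new integer. Polynomially large choices therefore make the total error at most $\varepsilon$.

**Step 1: a clock.** Add an idle register with one letter, and let $N,L$ refer to the resulting $q$-register program. Append steps up to $L'=L+\lceil11\omega B\rceil$, each moving the idle register to a new single letter with amplitude 1.

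Place a qubit on every letter. Let $\mathcal X$ be the set of these qubits, and let $v$ be the accepting letter. Define

$$T_1=\sum_{\ell\le q}w_\ell\,a_{x_\ell}^\dagger a_*+\sum_{x,x'}w(x',x)\,a_{x'}^\dagger a_x+\text{h.c.}$$

Here $w_\ell$ and $w(x',x)$ are integers within 1 of $\omega/\hat\gamma_{\ell-1}$ and $\omega A(x',x)$. The second sum runs over the moves of the program, and idle steps have weight exactly $\omega$.

Call a set of letters *legal at time $\ell$* if it is $\{x_1,\dots,x_\ell\}$ with $0\le\ell<q$, or a configuration at time $\ell\ge q$. Its time is the latest step represented in it. A hop into $\Sigma_\ell$ between two legal sets therefore goes from time $\ell-1$ to time $\ell$. For $\ell\le q$, let $U_\ell$ insert $x_\ell$. The compression of $T_1+h$ to the legal sets is then

$$\omega\sum_{\ell=1}^{L'}(U_\ell+U_\ell^\dagger)+h_q+\Delta .$$

The term $\Delta$ collects the rounding errors and $h-h_q$. It is supported on times at most $L$, and $\|\Delta\|\le2N^2+2NB$.

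On the orthonormal vectors $\psi_\ell=U_\ell\cdots U_1|\emptyset\rangle$, the first term acts as $\omega$ times the adjacency matrix of a path. On a half-infinite path, the amplitude from $0$ to $\ell$ is

$$(-i)^\ell(\ell+1)J_{\ell+1}(2\omega\tau)/(\omega\tau),$$

where the Bessel functions satisfy $\sum_{\nu\ge1}J_\nu^2\le1$. The Taylor series of the finite and infinite evolutions agree through order $L'$, so they differ by at most $2^{1-L'}$ for $\tau\le B$. Without $\Delta$, the component on times at most $L$ thus has norm at most

$$\min\{1,(L+1)/(\omega\tau)\}+2^{1-L'}.$$

By Duhamel's bound, $\Delta$ changes the state by at most $\|\Delta\|\big(2\sqrt{(L+1)B/\omega}+B2^{1-L'}\big)$. For large $\omega$ and $\tau\in[1/B,B]$, the state is therefore close, up to a phase, to a normalized combination of the $\psi_\ell$ with $\ell>L$. This combination does not depend on the ladder, and it defines $\chi(\tau)$.

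**Step 2: enforcing legality.** Two distinct letters *conflict* if they share a register, are never alive together, or form a forbidden pair. Let $\mathcal N$ count the walkers on $\mathcal X$, and let $\mathcal N'$ count those on letters of steps after $q$. Writing $r(x)$ for the register of $x$, set

$$V=3|\mathcal X|^2\sum_{\{x,y\}\text{ conflict}}\hat n_x\hat n_y+\Big[\binom{\mathcal N}2-\sum_x(r(x)-1)\hat n_x\Big]+(\mathcal N-q)\mathcal N'.$$

A conflict makes $V$ positive. Without conflicts, the last two terms are nonpositive. The bracket vanishes exactly when the occupied registers are $1,\dots,\mathcal N$. The last term vanishes exactly when $\mathcal N=q$ or $\mathcal N'=0$. Pairwise intersecting time intervals have a common point, so the kernel of $V$ is spanned by the legal sets.

Since $V$ has integer spectrum, the Zeno bound shows that $T_1+h+16\Lambda V$ simulates Step 1 with error $\mathrm{poly}/\Lambda$. Moreover,

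$$V=\sum_xV_x\hat n_x+\sum_{\{x,y\}}V_{xy}\hat n_x\hat n_y$$

with integer coefficients and $V_{xy}\ge0$.

**Step 3: interactions from hopping.** For each ordered pair $(x,y)$, add $\Lambda V_{xy}$ *rooms*. A room $p$ consists of two new qubits $c,c'$. Put

$$b_{p,x}^\dagger=a_c^\dagger+a_{c'}^\dagger,\qquad b_{p,y}^\dagger=a_c^\dagger-a_{c'}^\dagger.$$

These operators create orthogonal vectors of squared norm 2, and $b_{p,x}^\dagger b_{p,y}^\dagger=0$. Let $d_x$ count the rooms at $x$, and let $\mathcal M$ count the walkers in rooms. Define

$$R=\sum_p\sum_{x\text{ an end of }p}b_{p,x}^\dagger a_x,\qquad K=2\sum_xd_x\hat n_x,\qquad T_2=T_1+h+16\Lambda\sum_xV_x\hat n_x,$$

$$H=T_2+\lambda^2K+\lambda^3(R+R^\dagger)+\lambda^4\mathcal M .$$

Apply Lemma A.1 with $P$ the projection onto $\mathcal M=0$ and $Q=1-P$. A Neumann expansion gives $\eta\le\mathrm{poly}/\lambda$ and, on the range of $P$,

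$$H_{\rm eff}=T_2+\lambda^2(K-R^\dagger R)+R^\dagger KR-\tfrac12R^{\dagger2}R^2+O(\mathrm{poly}/\lambda).$$

The letters $x,y$ share $2\Lambda V_{xy}$ rooms. The orthogonality above gives, on the same range,

$$R^\dagger R=K,\qquad R^\dagger KR=8\sum_{\{x,y\}}d_xd_y\hat n_x\hat n_y,\qquad R^{\dagger2}R^2=16\sum_{\{x,y\}}(d_xd_y-2\Lambda V_{xy})\hat n_x\hat n_y .$$

Hence $H_{\rm eff}=T_1+h+16\Lambda V+O(\mathrm{poly}/\lambda)$.

**Step 4: removing weights.** Each term of $H-h$ is an integer multiple of $a_u^\dagger a_u$ or of $a_u^\dagger a_{u'}+\text{h.c.}$ With $b_S=\sum_{u\in S}a_u$, each is a sum of polynomially many terms $\pm b_S^\dagger b_S$ with $|S|\le2$. Replace these terms by gadgets:

- for a minus sign, a new $s$-clique, completely joined to $S$;
- for a plus sign, a new independent $s$-set, completely joined to $S$ and to a new $s$-clique.

This defines $G_0$. The state stays symmetric within each new set. On such a set, collective creation takes $j$ walkers to $j+1$ with amplitude $\sqrt{(j+1)(s-j)}$.

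Let $P$ project onto zero walkers in the gadgets, and $Q$ onto one or two. Then $D=sF+O(\mathrm{poly}\sqrt s)$, where $F$ is the free-boson Hamiltonian with one-particle blocks

$$(1)\qquad\text{and}\qquad\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

Their eigenvalues are $1$ and $(1\pm\sqrt5)/2$. Every sum of one or two of these has modulus above $1/3$. Thus $D^{-1}=F^{-1}/s+O(\mathrm{poly}\,s^{-3/2})$.

The upper left entries of the inverse blocks are $1$ and $-1$, so

$$H_{\rm eff}=h+\sum\pm b_S^\dagger b_S+O(\mathrm{poly}/\sqrt s)$$

with the required signs. Also $\eta\le\mathrm{poly}/\sqrt s$. The two-walker component of $D^{-1}C$ has norm at most $\mathrm{poly}/s$, so $\zeta\le\mathrm{poly}/\sqrt s$. Lem A.1 completes the proof. ∎

### A.3 Proof of Theorem 4.1

Use Proposition A.2 with window parameter $2B$, error $\varepsilon/10$, and the $\hat\gamma_e$ specified below. Add a node $*'$ and $M=n-|G_0|-1$ *source nodes*, each joined to both hubs $*,*'$.

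Write $|j,bb'\rangle$ for the symmetric state of $j$ walkers on the source nodes, with hub bits $b,b'$. The squared overlap of $|D_k\rangle$ with $|k,00\rangle$ is at least $1-k(|G_0|+1)/n$. We may therefore start from $|k,00\rangle$.

Put $\beta_j=\sqrt{j(M-j+1)}$, and let $H_0$ be the hopping on the new edges. With $j\ge1$ walkers on the source nodes and hubs, its nonzero eigenvalues are $\pm E_j$, where $E_j^2=2(\beta_j^2+\beta_{j-1}^2)$. For $j\ge2$, its kernel is spanned by

$$s_j=\frac{|j-1,10\rangle-|j-1,01\rangle}{\sqrt2},\qquad d_j=\frac{\beta_{j-1}|j,00\rangle-\beta_j|j-2,11\rangle}{\sqrt{\beta_j^2+\beta_{j-1}^2}}.$$

For $j=1$ only $s_1$ remains. For $j=0$ there is the vacuum $d_0$, and we put $E_0=0$.

If $1\le j\le k\le M/4$, then $E_j^2-E_{j-1}^2\ge2M$ and $E_j\le2\sqrt{kM}$. Distinct eigenvalues are thus at least $\frac12\sqrt{M/k}$ apart. By the hypothesis on $n$, the Zeno bound with $H_1=T_{G_0}$ has small error on each eigenspace.

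The components of the initial state at $\pm E_k$ lie in one-dimensional eigenspaces of the $k$-walker sector. They only acquire phases, and leave $v$ empty. The remaining component is along $d_k$, with weight $(k-1)/(2k-1)+O(1/M)$.

The span of $d_k,s_{k-1},d_{k-2},\dots$ is invariant under the compression of $a_*$ and its adjoint. After a choice of signs, it is a ladder with $h=0$. For $j\ge2$,

$$|\langle s_{j-1}|a_*|d_j\rangle|=\sqrt{\tfrac{j}{4j-2}}+O(1/M),\qquad|\langle d_j|a_*|s_{j+1}\rangle|=\sqrt{\tfrac{j-1}{4j-2}}+O(1/M).$$

Since $k\ge q+3$, these formulas cover the first $q+1$ rungs. Take the square roots, which lie in $[1/4,1]$, as the $\hat\gamma_e$. Proposition A.2 gives occupation $\mathrm{acc}(\Pi)$ on this component, up to the allowed error. ∎

### A.4 A graph that resets its own qubits

Let $\phi=\cos\theta|0\rangle+\sin\theta|1\rangle$, $\rho=\sin^2\theta$ and $z=\cos2\theta$.

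**Lemma A.3.** *Let $G_1$ be a graph, $U\subseteq V(G_1)$ and $0<\delta,\varepsilon<1/2$. One can attach gadgets of size $\mathrm{poly}(|G_1|,1/\delta,1/\varepsilon)$ to the nodes of $U$, obtaining a graph $G$ with the following property.*

*Whenever $\delta\le z\le1-\delta$, there is a real $b=O(1/\delta)$ such that, for all $\tau\in[\delta,2\pi-\delta]$, the state $e^{-i\tau T_G}\phi^{\otimes V(G)}$ is within $\varepsilon$ of*

$$e^{-i\tau(T_{G_1}+b\sum_{u\in U}\hat n_u)}\big(|0\rangle^{\otimes U}\otimes\phi^{\otimes(V(G_1)\setminus U)}\big)$$

*tensored with a unit vector on the gadgets.*

*Proof.* Take a large integer $D$, and put $m=D^{10}$ and $W=m/D$. For each $u\in U$ and each integer $\nu\in[m,m+W)$, add $D$ cliques of size $\nu+1$. Join one node of each clique, its *port*, to $u$.

The ports initially hold $u$ along its Bloch vector. As the cliques drift out of phase, their combined field fades and guides $u$ to $|0\rangle$. To prove this, we first replace the cliques by their mean field and then solve the resulting one-qubit problem.

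The notation $O_*$ hides polynomial factors in $|G_1|$ and $1/\delta$. Throughout, $0\le\tau\le2\pi-\delta$.

**Step 1: one clique.** A clique of size $m'$ with total spin $J$ and $K$ walkers has energy

$$J(J+1)-(K-m'/2)^2-m'/2.$$

Initially $J=m'/2$ and $K$ is binomial. Truncate the initial state to $|K-\rho m'|\le\delta m/16$ and normalize. The resulting errors are exponentially small in $\delta^2m$, and we omit them from the formulas. Brackets denote expectations in this state.

Let $x$ be the port's annihilation operator, compressed to the window $J\ge m'/2-10$, $|K-\rho m'|\le\delta m/8$. At most four port operators are applied to the initial state below, so the compression has no effect there.

The operator $x$ lowers $K$ by 1 and changes $J$ by $0$ or $\pm1$. Its transition frequencies have moduli within $\delta m/4+O(1)$ of $zm'$ or $(1\pm z)m'$. They are therefore at least $\delta m/2$.

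Let $x(\tau)$ be the free evolution of $x$. Dividing each transition by $i$ times its frequency gives an antiderivative $y(\tau)$. For each of the three changes of $J$, distinct $(J,K)$ blocks map to distinct blocks. Hence

$$y'=x,\qquad\|y\|\le6/(\delta m).$$

Summing over the binomial distribution gives

$$\langle x(\tau)\rangle=\sin\theta\cos\theta\;g(\tau)^{m'-1},\qquad g(\tau)=\cos\tau-iz\sin\tau. \tag{2}$$

From the symmetric $K$-walker state, $x$ has two transitions, with weights $K(m'-K+1)/m'^2$ and $K(K-1)/m'^2$. Each frequency is $2K$ plus a constant. Differentiating the binomial generating function at most twice yields

$$|\langle x(\tau)^\dagger x(\tau')\rangle|=O\big(|g(\tau-\tau')|^{m'-2}\big).$$

Exchanging walkers and holes gives the same bound for $\langle x(\tau)x(\tau')^\dagger\rangle$.

Let tildes denote subtraction of the mean. Since $|g(\tau)|^2\le e^{-\delta\sin^2\tau}$, we have

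$$\int|\langle x\rangle|\,d\tau=O_*(m^{-1/2}),\qquad\iint|\langle\tilde x(\tau)^\dagger\tilde x(\tau')\rangle|\,d\tau\,d\tau'=O_*(m^{-1/2}), \tag{3}$$

and likewise with the daggers exchanged.

**Step 2: the mean field.** Index the cliques by $j$, and let $u(j)$ be the node to which clique $j$ is attached. In their interaction picture, the Hamiltonian is $A+V$, where

$$A=T_{G_1}+\sum_{u\in U}\big(F(\tau)a_u^\dagger+\text{h.c.}\big),\qquad V=\sum_j\big(a_{u(j)}^\dagger\tilde x_j+\text{h.c.}\big).$$

By (2),

$$F=D\sin\theta\cos\theta\sum_{\nu=m}^{m+W-1}g^\nu=D\sin\theta\cos\theta\,\frac{g^m-g^{m+W}}{1-g}. \tag{4}$$

We have $|1-g|\ge2\delta\sin(\tau/2)=\Omega(\delta^2\tau)$. Thus $|F|\le\min\{m,O_*(D/\tau)\}$, and

$$\int|F|\,d\tau=O_*(D\log m). \tag{5}$$

**Step 3: averaging the fluctuations.** Define $S=\sum_j(a_{u(j)}^\dagger\tilde y_j+\text{h.c.})$, so that $S'=V$. Let $\beta$ be the product of the truncated initial clique states.

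Decompose vectors orthogonally according to the set of cliques that are orthogonal to their initial state, and call these cliques *excited*. Consider a sum of $p$ mean-zero operators of norm at most 1, acting on distinct cliques. On vectors with at most $\ell$ excited cliques, its norm is at most $2\sqrt{(\ell+1)p}+\ell$. Indeed, Cauchy–Schwarz bounds the parts that create or remove an excitation by $\sqrt{(\ell+1)p}$ each, and the remaining part has norm at most $\ell$.

On vectors with boundedly many excited cliques, we conclude that

$$\|V\|=O_*(m^{1/2}),\qquad\|S\|=O_*(m^{-1/2}). \tag{6}$$

Put

$$\Xi=-i\sum_j\Big(\langle x_jy_j^\dagger\rangle\,\hat n_{u(j)}+\langle x_j^\dagger y_j\rangle\,(1-\hat n_{u(j)})\Big).$$

These products conserve $K$, and the initial state has one energy eigenvector for each $K$. Their expectations are therefore time independent. They are purely imaginary by the definition of $y$. Hence $\Xi$ is $b\sum_{u\in U}\hat n_u$ plus a real constant, with $b$ real and $b=O(1/\delta)$.

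Let $R(\tau)=\int_0^\tau(-iVS-\Xi)$. We claim that every unit vector $\psi$ on $G_1$ satisfies

$$\|R(\tau)(\psi\otimes\beta)\|=O_*(m^{-1/4}). \tag{7}$$

Expand $VS$ over pairs of cliques $(j,j')$.

- For $j=j'$, terms containing $a_u^2$ or $a_u^{\dagger2}$ vanish. The centered parts of the others contribute $O_*(m^{-1/2})$. Their means give $i\Xi$, apart from products of a mean of $x_j$ and a mean of $y_j$. By (3), those products integrate to $O_*(m^{-1/2})$ in total.
- For $j\ne j'$, exactly the cliques $j,j'$ become excited, so different unordered pairs give orthogonal vectors. The squared norm of each time integral is a double integral of a product of two covariances. By (3) and the bound on $y$, it is $O_*(m^{-5/2})$. There are $O_*(m^2)$ pairs.

This proves (7).

Let $\psi$ now solve $i\psi'=(A+\Xi)\psi$ from $\phi^{\otimes V(G_1)}\otimes\beta$. Its clique factor remains $\beta$. Put $\xi=(1-iR)\psi$ and $\Phi=(1-iS)\xi$. Differentiation gives

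$$i\xi'=(A-iVS)\psi-iR(A+\Xi)\psi,$$

$$i\Phi'-(A+V)\Phi=i(A-iVS)R\psi-iR(A+\Xi)\psi+iAS\xi+S\xi'.$$

By (6) and (7), the last expression has norm $O_*((1+|F|)m^{-1/4})$. Also $\|\Phi-\psi\|=O_*(m^{-1/4})$. By (5) and Duhamel's bound, the true state is within $O_*(Dm^{-1/4}\log m)$ of $\psi$.

**Step 4: the field resets a qubit.** Let $\mathcal U(\tau)$ be the one-qubit propagator of $Fa^\dagger+\bar Fa$, and put $\tau_1=m^{-3/4}$. We have $g^\nu=e^{-iz\nu\tau}+O(\nu\tau^2)$. Replacing the sum in (4) by an integral gives

$$F=m\sin\theta\cos\theta\;e^{-iz\bar m\tau}f(\tau)+O(m^2\tau^2+m\tau),\qquad f(\tau)=\frac{\sin(zW\tau/2)}{zW\tau/2},$$

where $\bar m=m+W/2$. The error integrates to $O(m^{-1/4})$ on $[0,\tau_1]$. In the frame $e^{-iz\bar m\tau\hat n}$, the main term gives, up to a scalar,

$$H(\tau)=\tfrac12\big(\bar m\cos2\theta\;Z+m\sin2\theta\;f(\tau)X\big).$$

Its gap is at least $\Gamma=\delta m$. Its upper eigenvector is within $O(1/D)$ of $\phi$ at time 0, and within $O_*(Dm^{-1/4})$ of $|0\rangle$ at time $\tau_1$, up to phases.

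Consider a twice continuously differentiable Hamiltonian with a simple eigenvalue separated by a gap at least $\Gamma$. The adiabatic theorem [18] bounds the distance of an evolved eigenvector from the instantaneous eigenspace by

$$O\Big(\max\frac{\|H'\|}{\Gamma^2}+\int\Big(\frac{\|H''\|}{\Gamma^2}+\frac{\|H'\|^2}{\Gamma^3}\Big)d\tau\Big).$$

Here $|f^{(r)}|=O(W^r\min\{1,1/(\delta W\tau)\})$ for $r\le2$, so this bound is $O_*(D^{-1}\log m)$. Hence $\mathcal U(\tau_1)\phi$ is within $O_*(D^{-1}\log m)$ of $|0\rangle$, up to a phase.

**Step 5: the field then has little effect.** Write $g^\nu=(g^{\nu+1})'/((\nu+1)g')$ in the last expression of (4), and integrate by parts. Since $|g'|\ge\delta$, for $\tau\ge\tau_1$ we obtain

$$\Big|\int_{\tau_1}^\tau F\Big|=O_*\big(D/(m\tau_1)\big)=O_*(Dm^{-1/4}).$$

Integrating the equation for $\mathcal U$ by parts and using (5) gives

$$\|\mathcal U(\tau)-\mathcal U(\tau_1)\|=O_*(D^2m^{-1/4}\log m)=O_*(D^{-1/2}\log D).$$

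Finally, view $\psi$ in the frame $\mathcal U^{\otimes U}$. The term $T_{G_1}+\Xi$ contributes $O_*(\tau_1)$ before $\tau_1$. Afterwards, the frame is constant up to the last error. Thus $\psi(\tau)$ is within $O_*(D^{-1/2}\log D)$ of the state in the lemma. Leaving the interaction picture only changes the gadget factor. A polynomially large $D$ completes the proof. ∎

### A.5 Proof of Theorem 4.2

Flipping all qubits preserves $T_G$ and reverses the signs of $\cos2\theta_0$ and $Z_v$. It is therefore enough to show, for $\cos2\theta_0>0$, that before the last rotation $v$ has reduced state close to $\mathrm{diag}(1-\mathrm{acc}(\Pi),\mathrm{acc}(\Pi))$.

Apply Proposition A.2 with $\hat\gamma_e=1/2$, error $\varepsilon/20$ and $B=C/\delta$, for a large absolute constant $C$. Obtain $G_1$ by attaching $M$ leaves to $*$, with $M$ polynomially large. Obtain $G$ from Lemma A.3, with $U=V(G_0)\setminus\{*\}$ and error $\varepsilon/20$.

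By that lemma, we may assume that $U$ starts empty and that the Hamiltonian is $T_{G_1}+b\sum_{u\in U}\hat n_u$. The star starts in a superposition of symmetric states with a binomial number $k$ of walkers. Apart from negligible weight, $\delta M/4\le k\le3M/4$.

With $j$ walkers, the star has eigenvectors

$$|j,\pm\rangle=\frac{|j,0\rangle\pm|j-1,1\rangle}{\sqrt2},\qquad\text{with eigenvalues }\pm\beta_j=\pm\sqrt{j(M-j+1)}.$$

Fix $k$. For $k-|G_0|\le j\le k$, we have $\beta_j=\Omega(M\sqrt\delta)$ and $|\beta_j-\beta_{j-1}|=O(\delta^{-1/2})$.

Apply the Zeno bound with $H_0$ equal to $\pm\beta_k$ on the two families of eigenvectors. The remainder has norm bounded independently of $M$. After a choice of signs, each family becomes a ladder with

$$\gamma_e=\tfrac12,\qquad h_e=\pm(\beta_{k-e}-\beta_k)+be,\qquad|h_e|\le Be.$$

By Proposition A.2, each initial vector $|k,\pm\rangle$ evolves approximately to a star state tensored with the same $\chi(\tau)$. Errors for different $k$ are orthogonal, and there are only two signs, so this also holds for their superposition.

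The vector $\chi(\tau)$ has a fixed number of walkers and $\langle\hat n_v\rangle=\mathrm{acc}(\Pi)$. Its reduced state at $v$ is therefore the required diagonal matrix. The last rotation multiplies $\langle Z_v\rangle$ by $\cos2\theta_1$. ∎

### A.6 Proof of Corollary 4.3

Membership in BQP was noted in Section 3.1. For hardness, take a program with acceptance probability at least $0.99$ or at most $0.01$, and put $\varepsilon=0.01$.

**(a)** Apply Theorem 4.2 with a small constant $\delta$, reducing $\varepsilon$ to $|\cos2\theta_1|/100$.

**(b)** Choose $\delta$ so that (1) fails with probability at most $0.01$. The event $|\cos2\theta_1|<0.2$ has probability below $0.13$. Outside these events, a successful estimate has the sign that determines the answer. We thus decide correctly with probability at least $0.61$, and can repeat.

**(c)** First, pad the graph $G$ of Theorem 4.2 with isolated nodes to a total of $n$. In $|D_k\rangle$, the number of walkers on $G$ is within total variation $O(|G|^2/n)$ of a binomial variable with rate $k/n$. Given this number, the state on $G$ is uniform.

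Both $T_G$ and $\hat n_v$ conserve this number. Hence, up to that error, $\mathrm{QW}_k$ equals the occupation obtained from the product state with $\sin^2\theta_0=k/n$. It approximates $\mathrm{acc}(\Pi)$ whenever $\delta/2\le k/n\le(1-\delta)/2$.

Now choose a constant $B$ with $t\in[1/B,B]$. Let $\kappa=(NB/\varepsilon)^c$ as in Theorem 4.1, and put $\delta=\min\{1/\kappa,\gamma,t,\pi-t\}$. Choose $n$ polynomially large, so that $k(n)\ge q+3$ and the padding error is at most $\varepsilon$. If $n\ge\kappa k(n)$, use Theorem 4.1. Otherwise use the padded graph. Both give the stated thresholds. ∎

### A.7 Proofs of Theorems 4.4 and 4.5

**The construction is pairwise.** Choose all numerical parameters from the size bounds alone. In Step 3 of Proposition A.2, implement $K$ and $\mathcal M$ room by room. Every node of the final graph then belongs to an ordered tuple of at most two letters. The nodes belonging to a tuple, and their adjacencies, depend only on the steps, amplitudes, equalities and forbidden pairs among the letters involved.

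View programs as relational structures with these data and the accepting letter. A winning strategy for Duplicator with $2p$ pebbles on two programs gives one with $p$ pebbles on their marked graphs. She simulates each move by at most two moves on the underlying letters.

**Proof of Theorem 4.4.** Take a connected cubic expander with $p$ vertices, where $k-5\le p\le k-4$. Assign a bit $c_i$ to each vertex. Use one register per vertex and one output register.

Register $i$ moves, with amplitude $1/2$, to each of the four vectors $x^{(i)}\in\mathbb F_2^{E(i)}$ of parity $c_i$. For each edge $e=ij$, one endpoint appends the bit $x^{(i)}_e+x^{(j)}_e$. The output register appends a copy of this bit, adds it to a running sum, and forgets the copy. The final sum is $\sum_ic_i$, and the program accepts if it is 1. Its size is $O(p)$.

Compare the program with all $c_i=0$ to the one with exactly one $c_i=1$. Translating $x^{(i)}$ by a vector $s^{(i)}$ of parity $c_i$ preserves steps and amplitudes. It preserves the forbidden pairs between adjacent registers $i,j$ whenever $s^{(i)}_e=s^{(j)}_e$.

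Maintaining such translations on the pebbled vertices is the bijective game on the CFI graphs of the expander. Duplicator wins that game with $\Omega(p)$ pebbles, because the expander has no balanced separator of size $o(p)$ [4, 15]. Theorems 4.1 and 4.2, with $\varepsilon=0.01$, now give the two claims. ∎

**Proof of Theorem 4.5.** Let $\nu=|V(X)|$. Move each of $\lceil\nu\ln(8\nu/\varepsilon)\rceil$ registers to the uniform superposition over $V(X)$. For each pair of registers, one appends two bits recording equality and adjacency. Fresh registers copy these bits, and the first register forgets them.

With probability at least $1-\varepsilon/8$, every node of $X$ occurs in the list. A circuit depending only on $\nu$ then removes duplicates from the recorded table, and decides $\mathcal P$ with error at most $\varepsilon/8$. The acceptance probability is thus within $\varepsilon/4$ of $\mathcal P(X)$.

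Each letter involves at most one node of $X$. Its amplitudes and forbidden pairs depend on $X$ only through $\nu$, equality and adjacency. Theorem 4.2 with error $\varepsilon/2$ therefore produces the required pairwise lift. ∎
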